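# Optimal assignments on monotone trees: When matching yields a kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal assignment kernels compare two structured objects by matching their parts so that the total similarity under a base kernel is maximal. They are popular in graph learning, but they need not be positive semidefinite. Sufficient conditions and counterexamples are known, while the exact boundary has remained open. Here, we determine it. For any base kernel and any number $n\ge 2$ of parts, the assignment kernel is positive semidefinite if, and only if, every finite set of base features lies on a tree whose unbranched segments are monotone and mutually orthogonal. Hence, objects with two parts decide validity for all sizes, validity on a finite domain can be tested in polynomial time, and every valid assignment kernel is an inner product of unary encodings of counts. In addition, we classify the ground costs, metric or not, whose optimal transport cost has negative type. For every other cost, the exponential transport kernel is indefinite at every bandwidth.

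## 1 Introduction

Graphs, molecules, and images are often represented as multisets of parts. A natural way to compare two such objects is to match their parts optimally. Fröhlich et al. [8] introduced the resulting *optimal assignment kernel* for molecular graphs. Its best-known instance is the *Weisfeiler–Leman optimal assignment kernel* (1-WLOA) of Kriege et al. [13].

However, optimal matching can destroy positive semidefiniteness. The original work claimed validity for every nonnegative base kernel, which Vert [20] refuted with the Gaussian kernel on the plane. Kriege et al. [13] then took up the question of which base kernels give valid assignment kernels, and proved that those induced by a hierarchy do. Their condition is not necessary, as the linear kernel on the real line shows. *To our knowledge, no necessary and sufficient condition was known.*

Assignment kernels also appear in the margin analysis of Franks et al. [7]. To study generalization, they represent the 1-WLOA by unary encodings of color counts, and they express its margin as a signed combination of pairwise squared distances. They do not consider validity, since their kernel is known to be valid. We apply such unary encodings to an arbitrary base kernel.

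**Present work.** First, we show that suitable signed combinations of assignment values factor into an inner product of unary encodings and a function of four base points. That function must therefore be a kernel. Secondly, we show that this forces the base features onto a *monotone tree*. Thirdly, we show that every monotone tree gives a valid assignment kernel with a unary feature map. Finally, we derive consequences for continuous attributes, margins, and optimal transport.

*Overall, our results give a complete description of the base kernels for which optimal matching is an inner product.*

### 1.1 Related work

**Assignment kernels.** The unary feature map for histogram intersection goes back at least to Barla et al. [1]. Kriege et al. [13] reduced assignments under hierarchy-induced, or *strong*, kernels to histogram intersection, and our Proposition 3 extends their argument. Vert's counterexample [20] uses the six pairs formed by the corners of a square. We show that pairs detect every failure. Mixon and Qaddura [15] determined the groups whose max filtering map is a kernel on an entire Euclidean space. This covers the linear base kernel on all of $\mathbb R^d$, but not general sets of features.

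**Definiteness of transport costs.** Transport costs are known to have negative type for tree metrics [6, 14] and for the squared distance on the line [12]; see also Gardner et al. [9]. Sorting is optimal more generally for Monge costs [11]. Negative type fails for Wasserstein distances over the plane [16, 17], although exponential Wasserstein kernels are used in practice [5, 19].

The closest characterization is due to Godard [10], who proved that the transportation cost space of a metric space embeds isometrically into $L_1$ exactly when the metric embeds into a real tree. Together with [3], this identifies the *metric* costs whose transport cost has negative type on *all* measures. That argument needs a norm, so it does not cover costs violating the triangle inequality, a fixed number of parts, or general base kernels. Our results cover all three.

## 2 Background

Let $[n]:=\{1,\dots,n\}$, and let $\mathcal M_n(X)$ be the set of $n$-element multisets over a nonempty set $X$.

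**Kernels.** A symmetric function $k\colon X\times X\to\mathbb R$ is a *kernel* if $\sum_{i,j}\beta_i\beta_jk(x_i,x_j)\ge0$ for all finite choices of points and real coefficients. Equivalently, $k(x,y)=\langle\phi(x),\phi(y)\rangle$ for a *feature map* $\phi$ into a Hilbert space. The function is *conditionally positive semidefinite* if the inequality holds whenever $\sum_i\beta_i=0$.

A function $D$ has *negative type* if $-D$ is conditionally positive semidefinite. For symmetric $D$ with zero diagonal, Schoenberg's theorems [2, Chapter 3] give two equivalent conditions: $D$ is a squared Hilbert space distance, and $e^{-\omega D}$ is a kernel for all $\omega>0$.

**Trees.** For vertices $s,t$ of a finite tree $T$, let $[s,t]$ be the set of edges on the path between them. A *branch vertex* has degree at least three. A *branch at $o$* is a component of $T-o$, together with the edge joining it to $o$. A *segment* is a maximal path whose inner vertices have degree two. The segments partition the edges.

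A *split* of a finite set $Y$ is a partition into two nonempty sides. Two splits *cross* if each side of one meets each side of the other.

**Theorem 1** (Buneman [4]; see [18, Theorem 3.1.4]). Let $\Sigma$ be a set of pairwise non-crossing splits of $Y$. There are a tree $T$ and a map $Y\to V(T)$, whose image contains every vertex of degree at most two, such that deleting single edges induces a bijection from $E(T)$ to $\Sigma$.

### 2.1 Optimal assignment kernels

Let $k$ be a kernel on $X$, called the *base kernel*. For multisets $A=\{\!\{x_1,\dots,x_n\}\!\}$ and $B=\{\!\{y_1,\dots,y_n\}\!\}$, define
$$K_n(A,B):=\max_{\sigma}\sum_{i=1}^n k(x_i,y_{\sigma(i)}),$$
where $\sigma$ ranges over the permutations of $[n]$. We call $K_n$ *valid* if it is a kernel. As in [8, 20], parts may repeat.

For $0\le i\le n$, the *unary encoding* $\mathsf{un}(i)\in\{0,1\}^n$ consists of $i$ ones followed by zeros. Thus,
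$$\langle\mathsf{un}(i),\mathsf{un}(j)\rangle=\min(i,j).\tag{1}$$

### 2.2 Monotone trees

Let $\psi$ map the vertices of a finite tree $T$ into a Euclidean space. An edge $e$ directed from $s$ to $t$ has the *edge vector* $u_e:=\psi(t)-\psi(s)$. We call $(T,\psi)$ a *monotone tree* if

- **(O)** $\langle u_e,u_f\rangle=0$ whenever $e$ and $f$ lie in different segments, and
- **(M)** $\langle u_e,u_f\rangle\ge0$ whenever $e$ and $f$ lie in one segment and point the same way along it.

It *induces* $k$ on $Y\subseteq X$ if there is a map $\tau\colon Y\to V(T)$ with $k(x,y)=\langle\psi(\tau(x)),\psi(\tau(y))\rangle$. It is *reduced* if all edge vectors are nonzero and $\tau(Y)$ contains every vertex of degree at most two.

We always root $T$ at a vertex $r$ of degree at most one and direct the edges away from $r$. Every segment is then a directed path. Set $S_e:=\{x\in Y\mid e\in[r,\tau(x)]\}$. We add an index $0$ with $u_0:=\psi(r)$ and $S_0:=Y$. Finally, $n_e(A)$ counts the elements of $A$ in $S_e$, with multiplicity.

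## 3 When assignments yield kernels, and when they do not

We first state the characterization and then apply it. All proofs are in the appendix.

### 3.1 An exact characterization

Define the *chord function* $\Gamma$ on pairs of elements of $X\times X$ by
$$\Gamma\big((x,y),(p,q)\big):=|k(x,p)-k(x,q)-k(y,p)+k(y,q)|=|\langle\phi(x)-\phi(y),\phi(p)-\phi(q)\rangle|.$$

**Theorem 2.** For a kernel $k$ on any set $X$, the following statements are equivalent.

1. $K_n$ is valid for every $n$.
2. $K_n$ is conditionally positive semidefinite for some $n\ge2$.
3. $\Gamma$ is a kernel on $X\times X$.
4. On every nonempty finite $Y\subseteq X$, the kernel $k$ is induced by a monotone tree.

The theorem follows from three propositions. The first gives the feature map.

**Proposition 3.** If a monotone tree induces $k$ on $Y$, then $K_n(A,B)=\langle\Phi(A),\Phi(B)\rangle$ on $\mathcal M_n(Y)$, where
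$$\Phi(A):=\sum_{e\in E(T)\cup\{0\}}u_e\otimes\mathsf{un}\big(n_e(A)\big).$$

The second shows that an indefinite chord function affects every size $n\ge 2$, and that the failure grows with $n$.

**Proposition 4.** If $\Gamma$ is not a kernel, there are a finite $Y\subseteq X$ and $\delta>0$ such that, for every $n\ge2$,

1. the Gram matrix of $K_n$ on $\mathcal M_n(Y)$ is negative definite on a $\lfloor n/2\rfloor$-dimensional space of vectors with coordinate sum zero, and
2. every kernel on $\mathcal M_n(Y)$ differs from $K_n$ by at least $\delta n$ in some entry.

The third recovers the tree and is the main step.

**Proposition 5.** If $\Gamma$ is a kernel, then, on every nonempty finite $Y\subseteq X$, the kernel $k$ is induced by a reduced monotone tree.

For nonnegative $k$, the original definition [8] also allows multisets of different sizes, by maximizing over injections of the smaller into the larger. Call this function $K_*$, and extend $k$ to a dummy element $\bot$ by $k(\bot,\cdot):=0$.

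**Corollary 6.** For a nonnegative kernel $k$, the following are equivalent: $K_*$ is a kernel; $K_*$ is a kernel on multisets of size at most two; the extension of $k$ to $X\cup\{\bot\}$ satisfies the conditions of Theorem 2.

**Implications of the results.** For finite $X$ and rational $k$, validity is decidable in polynomial time, by testing one matrix of order $|X|^2$ for positive semidefiniteness. Moreover, the entries of $K_n$ on a fixed finite set are $\mathcal O(n)$. Hence, an invalid assignment kernel cannot be repaired for all $n$ by a correction of bounded rank or of vanishing relative size.

### 3.2 Examples of when assignments are valid

Strong kernels arise from monotone trees whose edge vectors are pairwise orthogonal. For these, Proposition 3 gives the histogram intersection of [13] and the feature map used in [7]. If $T$ is a path, (M) is the Monge condition, and sorting is optimal.

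General monotone trees combine the two cases. For example, the 1-WLOA can incorporate a real vertex attribute without binning.

**Proposition 7.** Let $C_0,\dots,C_L$ be the Weisfeiler–Leman colorings of the vertices of a set of $n$-order graphs, and let $\ell$ be a nonnegative vertex attribute. The assignment kernel with base kernel
$$k(v,w):=\sum_{t=0}^L\mathbb 1[C_t(v)=C_t(w)]+\mathbb 1[C_L(v)=C_L(w)]\,\ell(v)\ell(w)$$
is valid.

### 3.3 Examples of when assignments are invalid

Vert's counterexample extends to the standard base kernels for continuous data.

**Corollary 8.** If $K_n$ is valid for some $n\ge2$, then $\phi(X)$ contains no simple closed curve. Moreover, $K_n$ is invalid for every $n\ge2$ if

1. $k$ is a continuous kernel with an injective feature map on a nonempty open subset of $\mathbb R^d$, with $d\ge2$, or
2. $k$ is a nonconstant, continuous, translation-invariant kernel on $\mathbb R^d$, with $d\ge1$.

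In particular, Gaussian, Laplacian, and Matérn base kernels fail already for scalar attributes.

### 3.4 When assignments preserve the margin

A labeled sample has *margin* $\lambda$ if the convex hulls of its two classes are at distance at least $2\lambda$ in feature space. The bounds in [7] depend on $R^2/\lambda^2$, where $R$ is the radius of a ball containing the data. We compare $K_n$ with the *convolution kernel* $\sum_{x\in A}\sum_{y\in B}k(x,y)$.

**Corollary 9.** Let $n\ge2$, and let $K_n$ be valid. A sample in $\mathcal M_n(X)$ with margin $\lambda$ under the convolution kernel has margin $\lambda/\sqrt n$ under $K_n$.

If $k(x,x)\le\rho^2$ for all $x$, the two feature maps have norms at most $n\rho$ and $\sqrt n\rho$, respectively. With these radii, replacing convolution by a valid assignment never increases $R^2/\lambda^2$.

## 4 Transport costs and exponential kernels

A common response to indefiniteness is to exponentiate the transport cost and tune the bandwidth. Schoenberg's theorem only says that, without negative type, *some* bandwidth fails. We show that all of them do.

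**Formal setup.** A *cost* is a symmetric function $c$ on $X\times X$ that is zero on the diagonal and positive elsewhere. Let $\mathcal P(X)$ be the set of finitely supported probability measures, and set
$$\mathsf{OT}_c(\mu,\nu):=\min_\pi\sum_{x,y}\pi(x,y)\,c(x,y),$$
where $\pi$ ranges over the couplings of $\mu$ and $\nu$.

**Theorem 10.** For a cost $c$, the following statements are equivalent.

1. $\mathsf{OT}_c$ has negative type on $\mathcal P(X)$.
2. $\mathsf{OT}_c$ has negative type on $\{\frac12(\delta_x+\delta_y)\mid x,y\in X\}$.
3. $e^{-\omega\mathsf{OT}_c}$ is a kernel on $\mathcal P(X)$ for at least one $\omega>0$.
4. For every nonempty finite $Y\subseteq X$, there are a monotone tree and a map $\tau\colon Y\to V(T)$ with $c(x,y)=\|\psi(\tau(x))-\psi(\tau(y))\|^2$.

Taking $c$ to be a squared metric, this identifies the metric spaces whose $2$-Wasserstein distance is Hilbertian. Taking $c$ to be a metric, we find that two-point measures already force Godard's conclusion.

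**Corollary 11.** If $c$ is a metric, these statements hold if, and only if, every finite subset of $(X,c)$ embeds isometrically into a weighted tree.

## 5 Limitations and future work

Our results concern validity on all multisets of a given size, so an invalid kernel can still have a positive semidefinite Gram matrix on a particular dataset. The necessity proof uses repeated parts, and a finite domain on which repetitions are forbidden may admit further valid kernels. Statement 3 of Theorem 10 needs measures with arbitrarily small weights, since any finite set of measures admits a sufficiently large $\omega$. Finally, we do not classify the costs for which a fractional power of $\mathsf{OT}_c$ has negative type.

## 6 Conclusion

We characterized the base kernels with a valid optimal assignment kernel as those induced by monotone trees on all finite subsets. Validity does not depend on the number of parts, provided there are at least two, and it always comes with a unary feature map. The same trees describe all transport costs of negative type and all valid exponential transport kernels.

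## References

[1] A. Barla, F. Odone, and A. Verri. Histogram intersection kernel for image classification. *ICIP*, 2003.

[2] C. Berg, J. P. R. Christensen, and P. Ressel. *Harmonic Analysis on Semigroups*. Springer, 1984.

[3] J. Bretagnolle, D. Dacunha-Castelle, and J.-L. Krivine. Lois stables et espaces $L^p$. *Ann. Inst. H. Poincaré B*, 1966.

[4] P. Buneman. The recovery of trees from measures of dissimilarity. In *Mathematics in the Archaeological and Historical Sciences*, 1971.

[5] H. De Plaen, M. Fanuel, and J. A. K. Suykens. Wasserstein exponential kernels. arXiv:2002.01878.

[6] S. N. Evans and F. A. Matsen. The phylogenetic Kantorovich–Rubinstein metric for environmental sequence samples. *J. R. Stat. Soc. B*, 2012.

[7] B. J. Franks, C. Morris, A. Velingker, and F. Geerts. Weisfeiler–Leman at the margin: When more expressivity matters. arXiv:2402.07568.

[8] H. Fröhlich, J. K. Wegner, F. Sieker, and A. Zell. Optimal assignment kernels for attributed molecular graphs. *ICML*, 2005.

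[9] A. Gardner, C. A. Duncan, J. Kanno, and R. R. Selmic. On the definiteness of earth mover's distance and its relation to set intersection. arXiv:1510.02833.

[10] A. Godard. Tree metrics and their Lipschitz-free spaces. *Proc. Amer. Math. Soc.*, 2010.

[11] A. J. Hoffman. On simple linear programming problems. In *Convexity*, Proc. Sympos. Pure Math. 7, 1963.

[12] S. Kolouri, Y. Zou, and G. K. Rohde. Sliced Wasserstein kernels for probability distributions. *CVPR*, 2016.

[13] N. M. Kriege, P.-L. Giscard, and R. C. Wilson. On valid optimal assignment kernels and applications to graph classification. *NIPS*, 2016.

[14] T. Le, M. Yamada, K. Fukumizu, and M. Cuturi. Tree-sliced variants of Wasserstein distances. *NeurIPS*, 2019.

[15] D. G. Mixon and Y. Qaddura. Injectivity, stability, and positive definiteness of max filtering. arXiv:2212.11156.

[16] A. Naor and G. Schechtman. Planar earthmover is not in $L_1$. *SIAM J. Comput.*, 2007.

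[17] G. Peyré and M. Cuturi. *Computational Optimal Transport*, Section 8.3. arXiv:1803.00567.

[18] C. Semple and M. Steel. *Phylogenetics*. Oxford University Press, 2003.

[19] M. Togninalli, E. Ghisu, F. Llinares-López, B. Rieck, and K. Borgwardt. Wasserstein Weisfeiler–Lehman graph kernels. *NeurIPS*, 2019.

[20] J.-P. Vert. The optimal assignment kernel is not positive definite. arXiv:0801.4061.

## A Proofs of the results in the main paper

### A.1 Fundamentals

**Distances in monotone trees.** A path traverses each segment in at most one direction. Hence, (O) gives
$$\|\psi(s)-\psi(t)\|^2=\sum_{e,f\in[s,t]}\langle u_e,u_f\rangle,\tag{2}$$
and all terms are nonnegative by (O) and (M).

**Signed combinations of assignments.** Let $A_i(x,y)$ consist of $i$ copies of $x$ and $n-i$ copies of $y$. Call $a=(a_0,\dots,a_n)$ *balanced* if $\sum_ia_i=0$ and $a_i=a_{n-i}$ for all $i$. Write $Ua:=\sum_ia_i\mathsf{un}(i)$.

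**Lemma 12.** For balanced $a$ and all $x,y,p,q\in X$,
$$\sum_{i,j=0}^na_ia_j\,K_n\big(A_i(x,y),A_j(p,q)\big)=\|Ua\|^2\;\Gamma\big((x,y),(p,q)\big).$$

*Proof.* Let $t:=k(x,p)-k(x,q)-k(y,p)+k(y,q)$. An assignment matching $s$ copies of $x$ to copies of $p$ has value
$$st+i\,k(x,q)+j\,k(y,p)+(n-i-j)\,k(y,q).$$
The feasible range is $i-\min(i,n-j)\le s\le\min(i,j)$. Up to terms depending only on $i$ or only on $j$, the maximum is therefore $|t|\min(i,j)$ if $t\ge0$, and $|t|\min(i,n-j)$ if $t<0$. Those terms cancel because $\sum_ia_i=0$. Since $a_j=a_{n-j}$, both cases give $|t|\sum_{i,j}a_ia_j\min(i,j)$, and (1) finishes the proof. ∎

**Chord vectors.** For the rest of this subsection, assume that $\Gamma$ is a kernel, and let $Y$ be a finite subset of $\phi(X)$. There are vectors $v_{xy}$, for $x,y\in Y$, spanning a Euclidean space $V$, with
$$\langle v_{xy},v_{pq}\rangle=|\langle x-y,p-q\rangle|=|g_{pq}(x)-g_{pq}(y)|,\qquad\text{where } g_{pq}(x):=\langle x,p-q\rangle.\tag{3}$$
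Computing norms gives $\|v_{xy}\|=\|x-y\|$ and $v_{xy}=v_{yx}$. A *threshold split* of $g_{pq}$ is a split of $Y$ into $\{g_{pq}\le\theta\}$ and $\{g_{pq}>\theta\}$.

**Lemma 13.** If $\langle x-y,z-y\rangle\le0$, then $v_{xz}=v_{xy}+v_{yz}$.

*Proof.* The vectors $x-y$, $y-z$, and their sum $x-z$ have pairwise nonnegative inner products. By (3), they have the same Gram matrix as $v_{xy},v_{yz},v_{xz}$, and hence satisfy the same linear relations. ∎

**Lemma 14.** No two threshold splits cross, even if they come from different functions $g_{pq}$.

*Proof.* Take four distinct points $x_1,\dots,x_4$ and abbreviate $v_{ij}:=v_{x_ix_j}$. We first show that two of the vectors
$$M_2:=v_{12}+v_{34},\qquad M_3:=v_{13}+v_{24},\qquad M_4:=v_{14}+v_{23}$$
coincide. This claim does not depend on the numbering of the points.

*Case 1: some three of the points form an obtuse angle.* Say $\langle x_1-x_2,x_3-x_2\rangle<0$. Lemma 13 gives $v_{13}=v_{12}+v_{23}$. Take the inner product with $v_{24}$. With $s:=\langle x_1-x_2,x_4-x_2\rangle$ and $t:=\langle x_3-x_2,x_4-x_2\rangle$, we obtain $|s-t|=|s|+|t|$. Hence, $s$ and $t$ are not both positive. After exchanging $x_1$ and $x_3$ if necessary, $s\le0$. Lemma 13 now gives $v_{14}=v_{12}+v_{24}$, so $M_3=M_4$.

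*Case 2: no angle is obtuse.* Put $D_{ij|lm}:=\|x_i-x_j\|^2+\|x_l-x_m\|^2$, and number the points so that $D_{12|34}$ is the smallest of the three sums. The vectors
$$x_1-x_3,\quad x_3-x_2,\quad x_2-x_4,\quad x_4-x_1$$
add up to zero. Cyclically consecutive ones have nonpositive inner products, since no angle is obtuse. The remaining inner products satisfy
$$2\langle x_1-x_3,x_2-x_4\rangle=D_{14|23}-D_{12|34}\ge0,\qquad 2\langle x_3-x_2,x_4-x_1\rangle=D_{13|24}-D_{12|34}\ge0.$$
Thus, the four vectors have the same Gram matrix as $v_{13},-v_{23},v_{24},-v_{14}$. These also add up to zero, so $M_3=M_4$.

Now suppose that two threshold splits cross. Then there are four points such that a threshold of some $g_{pq}$ separates $\{x_1,x_2\}$ from $\{x_3,x_4\}$, and a threshold of some $g_{p'q'}$ separates $\{x_1,x_3\}$ from $\{x_2,x_4\}$. By (3),
$$\langle M_2,v_{pq}\rangle<\langle M_3,v_{pq}\rangle=\langle M_4,v_{pq}\rangle\quad\text{and}\quad\langle M_3,v_{p'q'}\rangle<\langle M_4,v_{p'q'}\rangle.$$
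Hence, $M_2,M_3,M_4$ are pairwise distinct, a contradiction. ∎

### A.2 From monotone trees to feature maps

*Proof of Proposition 3.* We have $\psi(\tau(x))=\sum_e\mathbb 1[x\in S_e]\,u_e$, where $e$ ranges over $E(T)\cup\{0\}$. Hence, an assignment $\sigma$ has value
$$\sum_{e,f}\langle u_e,u_f\rangle N_{ef},\qquad N_{ef}:=|\{i\mid x_i\in S_e,\ y_{\sigma(i)}\in S_f\}|.$$
Clearly, $N_{ef}\le\min(n_e(A),n_f(B))$, with equality if $e=0$ or $f=0$. All other coefficients are nonnegative. By (1), it follows that $K_n(A,B)\le\langle\Phi(A),\Phi(B)\rangle$. By (O), it remains to find one assignment that attains the bound on $N_{ef}$ whenever $e$ and $f$ share a segment.

For a segment $P$, let $h_P(x):=|\{e\in P\mid x\in S_e\}|$. If $e$ is the $j$th edge of $P$, then $S_e=\{h_P\ge j\}$. For distinct segments $P$ and $Q$, consider
$$\big(h_P(x)-h_P(x')\big)\big(h_Q(x)-h_Q(x')\big).\tag{4}$$
If one segment lies below the other, the sets $S_e$ with $e\in P\cup Q$ form a chain, so (4) is nonnegative for all $x,x'$. Otherwise, the nonnegative functions $h_P$ and $h_Q$ have disjoint supports, so (4) is nonpositive for all $x,x'$.

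Choose $\sigma$ to maximize $\sum_i\sum_Ph_P(x_i)h_P(y_{\sigma(i)})$, and renumber $B$ so that $\sigma$ is the identity. For fixed $i,j$, put
$$t_P:=\big(h_P(x_i)-h_P(x_j)\big)\big(h_P(y_i)-h_P(y_j)\big).$$
By the preceding paragraph, $t_Pt_Q\ge0$ for all $P,Q$. If some $t_P$ were negative, all $t_Q$ would be nonpositive. Exchanging $y_i$ and $y_j$ would then raise the objective by $-\sum_Qt_Q>0$. Hence, $t_P\ge0$ for all $P$, $i$, and $j$.

Let $e,f\in P$, and suppose $N_{ef}<\min(n_e(A),n_f(B))$. Then there is an $i$ with $x_i\in S_e$ and $y_i\notin S_f$, and a $j$ with $x_j\notin S_e$ and $y_j\in S_f$. These give $t_P<0$, a contradiction. ∎

### A.3 From assignments to the chord function

*Proof of Proposition 4.* Choose finitely many pairs $(x_s,y_s)$ and coefficients with $\sum_s|\beta_s|=1$ and
$$\sum_{s,t}\beta_s\beta_t\,\Gamma\big((x_s,y_s),(x_t,y_t)\big)=-\eta<0.$$
Let $Y$ consist of the points involved. For balanced $a$, define
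$$z(a):=\sum_s\sum_i\beta_sa_i\,\mathbf e_{A_i(x_s,y_s)}\in\mathbb R^{\mathcal M_n(Y)},$$
where $\mathbf e$ denotes standard basis vectors. The coordinates of $z(a)$ sum to zero, and Lemma 12 gives
$$z(a)^\top K_n\,z(a)=-\eta\|Ua\|^2.$$
Balanced vectors form a space of dimension $\lfloor n/2\rfloor$. The map $U$ is injective on it, since $\mathsf{un}(1),\dots,\mathsf{un}(n)$ are linearly independent and $\sum_ia_i=0$. This proves item 1.

For item 2, let $m:=\lfloor n/2\rfloor$ and $a:=\mathbf e_m+\mathbf e_{n-m}-\mathbf e_0-\mathbf e_n$. Then $\|Ua\|^2=2m\ge2n/3$ and $\|z(a)\|_1\le4$. Every kernel $K'$ on $\mathcal M_n(Y)$ therefore satisfies
$$0\le z(a)^\top K'z(a)\le-\tfrac23\eta n+16\max_{A,B}|K'(A,B)-K_n(A,B)|,$$
so $\delta:=\eta/24$ suffices. ∎

### A.4 From the chord function to monotone trees

*Proof of Proposition 5.* Replace $Y$ by $\phi(Y)$, and use the notation of (3). We may assume $|Y|\ge2$. By Lemma 14, Theorem 1 applies to the set of all threshold splits and yields a tree $T$. Distinct points $x,y$ are separated by a threshold of $g_{xy}$, so we may regard $Y$ as a subset of $V(T)$. Every vertex outside $Y$ is a branch vertex. In particular, every leaf is in $Y$.

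*Step 1: edge vectors.* If the split of an edge $e$ is a threshold split of $g_{pq}$, let $\alpha_e(p,q)>0$ be the gap between the two consecutive values of $g_{pq}$ that it separates. Otherwise, let $\alpha_e(p,q):=0$. By (3),
$$\langle v_{xy},v_{pq}\rangle=\sum_{e\in[x,y]}\alpha_e(p,q).\tag{5}$$

Let $e=\{s,t\}$. Choose $x,x'\in Y$ on the side of $s$ whose connecting path contains $s$. If $s\in Y$, we can take $x=x'=s$. Otherwise, we take them from two different branches at $s$ that avoid $t$. Choose $y,y'$ likewise on the side of $t$, and set
$$u_e:=\tfrac12\big(v_{xy}+v_{x'y'}-v_{xx'}-v_{yy'}\big).\tag{6}$$
On applying (5) to these four terms, every edge except $e$ cancels, so $\langle u_e,v_{pq}\rangle=\alpha_e(p,q)$. Since the $v_{pq}$ span $V$, the vector $u_e$ does not depend on the choices, and (5) yields
$$v_{xy}=\sum_{e\in[x,y]}u_e\qquad\text{for all }x,y\in Y.\tag{7}$$
Each $u_e$ has a positive inner product with $\sum_{p,q}v_{pq}$. Hence, every nonempty sum of these vectors is nonzero.

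In Steps 2 to 4, fix a branch vertex $o$. Unless stated otherwise, branches are taken at $o$.

*Step 2: points $x,y,z\in Y$ in three different branches form an acute triangle.* By (7),
$$v_{xy}+v_{yz}-v_{xz}=2\sum_{e\in[o,y]}u_e\ne0.$$
Lemma 13 therefore implies $\langle x-y,z-y\rangle>0$. The other two angles are symmetric.

*Step 3: if an edge $f$ lies in a branch $B$ and $p,q\in Y$ lie outside $B$, then $\alpha_f(p,q)=0$.* Choose $z\in Y$ with $f\in[o,z]$.

Suppose first that $p$ and $q$ lie in two different branches. Step 2 gives $g_{pq}(q)<g_{pq}(z)<g_{pq}(p)$. The edge $f$ separates $z$ from both $p$ and $q$, so its split is not a threshold split of $g_{pq}$.

Otherwise, all edges of $[p,q]$ lie in a single branch $B'\ne B$. Choose $z'\in Y$ in a third branch. The first case gives $\alpha_e(z,z')=0$ for every $e\in[p,q]$. By (3) and (5),
$$|g_{pq}(z)-g_{pq}(z')|=\langle v_{pq},v_{zz'}\rangle=0.$$
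Since $f$ separates $z$ from $z'$, its split is again not a threshold split of $g_{pq}$.

*Step 4: if $e$ and $f$ lie in different branches $B'$ and $B$, then $\langle u_e,u_f\rangle=0$.* Let $B''$ be a third branch.

Suppose first that $e=\{s,t\}$ is not incident to $o$, with $s$ nearer to $o$. Then all four points in (6) can be chosen outside $B$. Indeed, $y$ and $y'$ lie in $B'$. If $s\in Y$, take $x=x'=s$. Otherwise, take $x$ from a branch at $s$ containing neither $t$ nor $o$, and take $x'$ from $B''$. Step 3 now gives $\langle u_e,u_f\rangle=0$. The same holds if $f$ is not incident to $o$.

Suppose now that both edges are incident to $o$. Choose points $x\in B'$, $y\in B''$, and $z\in B$ of $Y$, and set
$$\xi:=\sum_{e'\in[o,x]}u_{e'},\qquad\zeta:=\sum_{f'\in[o,z]}u_{f'}.$$
By the preceding paragraph, $\langle\xi,\zeta\rangle=\langle u_e,u_f\rangle$. By Step 2 and (3), $\langle v_{xy},v_{yz}\rangle=\langle x-y,z-y\rangle$. Hence,
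$$\|\xi-\zeta\|=\|v_{xy}-v_{yz}\|=\|x-z\|=\|v_{xz}\|=\|\xi+\zeta\|,$$
so $\langle\xi,\zeta\rangle=0$.

Edges in different segments lie in different branches at some branch vertex. This proves (O).

*Step 5: condition (M).* Let $e=\{s,t\}$ and $f$ lie in a segment $P$. If $s\in Y$, put $x:=s$. Otherwise, $s$ is a branch vertex and an end of $P$, and we choose $x\in Y$ from a branch at $s$ avoiding $t$. Choose $y$ likewise for $t$. Then $e$ is the only edge of $P$ in $[x,y]$. By (O) and (7),
$$\langle u_e,u_f\rangle=\langle v_{xy},u_f\rangle=\alpha_f(x,y)\ge0.$$

*Step 6: the tree induces $k$.* Root $T$ at a leaf $r$, and set $\psi(t):=\sum_{e\in[r,t]}u_e$. By Steps 1, 4, and 5, this is a monotone tree with nonzero edge vectors. By (2) and (7),
$$\|\psi(x)-\psi(y)\|=\|v_{xy}\|=\|x-y\|\qquad\text{for all }x,y\in Y.$$
Place $V$ and the span of $Y$ in a common Euclidean space. There, a rigid motion maps $\psi(x)$ to $x$ for all $x\in Y$. Applying it to the whole tree preserves inner products of edge vectors and gives a reduced monotone tree inducing $k$. ∎

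*Proof of Theorem 2.* Statement 1 trivially implies statement 2. Proposition 4 shows that 2 implies 3, and Proposition 5 shows that 3 implies 4. Finitely many multisets involve only finitely many elements of $X$, so Proposition 3 shows that 4 implies 1. ∎

### A.5 Results on examples and margins

*Proof of Corollary 6.* Pad two multisets with copies of $\bot$ to any common size $n$. Every injection of the smaller into the larger extends to a bijection of the padded multisets with the same value. Conversely, such a bijection restricts to a partial matching of the original multisets. Since $k\ge0$, this matching extends to an injection without losing value. Thus, $K_*$ on multisets of size at most $n$ equals $K_n$ over $X\cup\{\bot\}$, and Theorem 2 applies. ∎

*Proof of Proposition 7.* Consider finitely many graphs. Each coloring refines the previous one, so the colors form a tree below an added top vertex. Place this vertex at the origin and give the edges orthonormal vectors. To each color of round $L$, attach a path along a new coordinate axis, with vertices at the positive values of $\ell$ that occur in this color, in increasing order. Each attached path lies within one segment and has edge vectors pointing the same way. All other pairs of distinct edge vectors are orthogonal. Hence, the tree is monotone. It induces $k$, and Proposition 3 applies. ∎

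For Corollary 8, we need one more lemma.

**Lemma 15.** If $\Gamma$ is a kernel and $\gamma\colon[0,1]\to\phi(X)$ is continuous and injective, then $g_{pq}\circ\gamma$ is monotone for all $p,q\in\phi(X)$.

*Proof.* Suppose not, and write $g:=g_{pq}\circ\gamma$. After exchanging $p$ and $q$ if necessary, there are $s<t<s'$ with $g(t)>\theta:=\max(g(s),g(s'))$. Let $(a,b)$ be the maximal interval around $t$ on which $g>\theta$, so that $g(a)=g(b)=\theta$.

Choose $a',b'\in(a,b)$ close to $a$ and $b$, respectively. A threshold of $g_{pq}$ separates $\{\gamma(a),\gamma(b)\}$ from $\{\gamma(a'),\gamma(b')\}$. Since $\gamma(a)\ne\gamma(b)$, continuity shows that a threshold of $g_{\gamma(a)\gamma(b)}$ separates $\{\gamma(a),\gamma(a')\}$ from $\{\gamma(b),\gamma(b')\}$. This contradicts Lemma 14. ∎

*Proof of Corollary 8.* Assume that $K_n$ is valid for some $n\ge 2$, so that $\Gamma$ is a kernel. Suppose that $\phi(X)$ contains a simple closed curve, and take $p\ne q$ on it. Then $g_{pq}$ is nonconstant on the curve. Remove a small open arc around a minimizer. On the remaining arc, the maximum of $g_{pq}$ exceeds both endpoint values, contradicting Lemma 15.

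A continuous kernel has a continuous feature map. In item 1, the image of a small circle is therefore a simple closed curve.

For item 2, write $k(x,y)=\kappa(x-y)$, and choose $w$ with $\kappa(w)\ne\kappa(0)$. Let $\gamma(t):=\phi(tw)$. The function
$$D(t):=\|\gamma(s+t)-\gamma(s)\|^2=2\kappa(0)-2\kappa(tw)$$
is continuous and bounded, and $D(1)>0$. Its zeros form a closed proper subgroup of $\mathbb R$. If this subgroup is nontrivial, then $\gamma$ traces a simple closed curve, which is impossible.

Otherwise, $\gamma$ is injective. For $t>0$, Lemma 15 shows that $g_{\gamma(t)\gamma(0)}\circ\gamma$ is monotone on $[0,2t]$. It is larger at $t$ than at $0$, so $\langle\gamma(2t)-\gamma(t),\gamma(t)-\gamma(0)\rangle\ge0$. Hence, $D(2t)\ge2D(t)$, which contradicts boundedness. ∎

*Proof of Corollary 9.* Apply Theorem 2 to the elements occurring in the sample, and let $\Phi$ be as in Proposition 3. The linear map $u\otimes w\mapsto\langle w,\mathsf{un}(n)\rangle\,u/\sqrt n$ has operator norm at most one. It sends $\Phi(A)$ to
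$$\frac1{\sqrt n}\sum_en_e(A)\,u_e=\frac1{\sqrt n}\sum_{x\in A}\psi(\tau(x)),$$
which is the convolution feature vector divided by $\sqrt n$. Thus, the convex hulls under $\Phi$ are at distance at least $2\lambda/\sqrt n$. ∎

## B Transport costs and exponential kernels

We first show that, near a point mass, the transport cost contains exact scaled copies of a truncated transport cost.

**Lemma 16.** Let $c$ be a cost on a finite set $Y$, let $r\in Y$, and set
$$c'(x,y):=\min\big(c(x,y),\,c(x,r)+c(r,y)\big).$$
For $0<\varepsilon\le\frac12$, write $\mu_\varepsilon:=(1-\varepsilon)\delta_r+\varepsilon\mu$. Then $\mathsf{OT}_c(\mu_\varepsilon,\nu_\varepsilon)=\varepsilon\,\mathsf{OT}_{c'}(\mu,\nu)$ for all $\mu,\nu\in\mathcal P(Y)$.

*Proof.* Note that $c'$ is a cost and that $c'(x,r)=c(x,r)$.

For the upper bound, scale a $c'$-optimal coupling of $\mu$ and $\nu$ by $\varepsilon$. Whenever $c'(x,y)<c(x,y)$, replace the mass on $(x,y)$ by the same mass on each of $(x,r)$ and $(r,y)$. The total mass $m$ replaced satisfies $m\le\varepsilon\le1-\varepsilon$. Adding mass $1-\varepsilon-m$ at $(r,r)$ gives a coupling of $\mu_\varepsilon$ and $\nu_\varepsilon$ with $c$-cost $\varepsilon\,\mathsf{OT}_{c'}(\mu,\nu)$.

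For the lower bound, choose among the $c'$-optimal couplings of $\mu_\varepsilon$ and $\nu_\varepsilon$ a coupling $\pi$ maximizing $\pi(r,r)$. Suppose $\pi(r,r)<1-\varepsilon$. Then $\pi(x,r)>0$ and $\pi(r,y)>0$ for some $x,y\ne r$. Moving a small amount of mass from these two pairs to $(x,y)$ and $(r,r)$ preserves the marginals and does not increase the $c'$-cost, contradicting the choice of $\pi$. Hence, $\pi-(1-\varepsilon)\delta_{(r,r)}$ is $\varepsilon$ times a coupling of $\mu$ and $\nu$. Since $c\ge c'$, the bound follows. ∎

*Proof of Theorem 10.* Statement 1 implies statement 2 trivially, and it implies statement 3 by Schoenberg's theorem.

Suppose $c(x,y)=\|\phi(x)-\phi(y)\|^2$, and let $k(x,y):=\langle\phi(x),\phi(y)\rangle$. Doubly stochastic matrices are convex combinations of permutation matrices. Hence, the empirical measures $\mu_A,\mu_B$ of $A,B\in\mathcal M_n(X)$ satisfy
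$$n\,\mathsf{OT}_c(\mu_A,\mu_B)=\sum_{x\in A}k(x,x)+\sum_{y\in B}k(y,y)-2K_n(A,B).\tag{8}$$

*Statement 2 implies statement 4.* Restricting to point masses shows that $c$ has negative type, so such a map $\phi$ exists. By (8), $K_2$ is conditionally positive semidefinite. Theorem 2 and Proposition 5 give the required tree, and it is reduced.

*Statement 4 implies statement 1.* Fix a finite $Y$ and take $\phi:=\psi\circ\tau$. Proposition 3 and (8) give negative type for finitely many measures with rational weights, by taking $n$ to be a common denominator. Continuity of $\mathsf{OT}_c$ on $\mathcal P(Y)$ extends this to all weights.

*Statement 3 implies statement 4.* Fix a finite $Y$ with $|Y|\ge2$, and choose $r,w\in Y$ maximizing $c(r,w)$. Define $c'$ as in Lemma 16. For $\mu_i\in\mathcal P(Y)$ and $\sum_i\beta_i=0$, that lemma and statement 3 give
$$0\le\sum_{i,j}\beta_i\beta_j\,e^{-\omega\varepsilon\,\mathsf{OT}_{c'}(\mu_i,\mu_j)}=-\omega\varepsilon\sum_{i,j}\beta_i\beta_j\,\mathsf{OT}_{c'}(\mu_i,\mu_j)+\mathcal O(\varepsilon^2).$$
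Letting $\varepsilon\to0$ shows that $\mathsf{OT}_{c'}$ has negative type. By the implications already proved, $c'$ is represented by a reduced monotone tree. Since $c'$ is positive off the diagonal, we may regard $Y$ as a set of its vertices.

It remains to show $c'=c$ on $Y$. By (2), the squared distance between the ends of a path strictly increases when the path is extended. All leaves belong to $Y$, and $c'(r,w)=c(r,w)$ is the largest value of $c'$. Hence, $r$ is a leaf, and we root the tree there. For $x,y\ne r$, the paths $[r,x]$ and $[r,y]$ share their first edge, so
$$c(x,r)+c(r,y)-c'(x,y)=2\langle\psi(x)-\psi(r),\psi(y)-\psi(r)\rangle=2\sum_{e\in[r,x]}\sum_{f\in[r,y]}\langle u_e,u_f\rangle>0.$$
The minimum defining $c'(x,y)$ is therefore attained by $c(x,y)$. ∎

*Proof of Corollary 11.* A tree metric satisfies statement 4 of Theorem 10: choose pairwise orthogonal edge vectors whose squared norms are the edge lengths.

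Conversely, let a reduced monotone tree represent the metric $c$ on $Y$, and let $e\ne f$ lie in one segment. A vertex $y$ of degree two lies between them, and $y\in Y$. Choose leaves $x,z$ with $e\in[x,y]$ and $f\in[y,z]$. The triangle inequality and (2) give
$$0\ge c(x,z)-c(x,y)-c(y,z)\ge2\langle u_e,u_f\rangle\ge0.$$
Thus, all edge vectors are pairwise orthogonal, and $c$ is the path metric with edge lengths $\|u_e\|^2$. ∎
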